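# The Lifetime of Spurious Loops in Systems with Precise (0,1)-Counter Abstraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the parameterized systems of Eichler, Jacobs and Weil-Kennedy, (0,1)-counter abstraction is exact on finite runs, but it can have loops that no finite population follows forever. We ask how long $n$ processes can follow them. For any combination of lossy broadcast, disjunctive guards, shared memory and (guarded) synchronization, the maximal length of a run, or of a controller trace, is bounded, infinite for large $n$, or $\Theta(n^\alpha)$. Here $\alpha$ is the fractional edge cover number of a hypergraph with fewer vertices than a user process has states. Without synchronization, or with unguarded synchronization alone, finite exponents are integers. Mixing unguarded synchronization with lossy broadcast or with disjunctive guards yields traces with every rational exponent $\alpha\ge1$. Five user states are necessary and sufficient for a non-integer exponent. The exponent is computable in polynomial space, and testing its value is PSPACE-complete. In contrast, the compatibility condition that makes the abstraction exact permits irrational exponents, and termination is undecidable under this condition alone.

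## 1 Introduction

A parameterized system runs one controller together with any number $n$ of identical user processes. Verifying it for all $n$ at once is undecidable in general [2]. Eichler, Jacobs and Weil-Kennedy [9] found one condition, *full $\preceq_0$-compatibility*, that accounts for several decidable cases. Under this condition, finite runs are described exactly by the (0,1)-counter abstraction, which remembers only the controller state and the set of occupied user states. The condition holds for lossy broadcast, disjunctive guards, asynchronous shared memory and synchronization, and for systems that mix them.

Exactness ends at infinite runs. A loop of the abstraction may use up one process per iteration, and then $n$ processes can repeat it at most $n$ times. Such a *spurious loop* is exhibited in [9]. Its authors conjecture that their framework extends to liveness and termination, perhaps under further restrictions.

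We ask a quantitative question: *how long can $n$ processes keep spurious loops going?* For a terminating system this is the worst-case running time. For a liveness property it measures how long progress can be postponed. Since one loop may restore what another consumes, one expects answers such as $n$, $n^2$ and $n^3$. However, Example 1 below has five user states and a longest trace of length $\Theta(n^{3/2})$. We determine all growth rates that the primitives of [9] can produce, and show how to compute the rate of a given system.

**Parameterized Systems and Related Work.** Three lines of work are close to ours.

- *Vector addition systems with states (VASS).* The running time of a connected VASS is either $\Theta(n^k)$ for an integer $k$ or at least exponential [21]; see also [5]. Systems without synchronization are essentially conservative VASS, so their integer exponents are expected from this work. Synchronization moves whole populations and lies outside it.
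- *Size-change systems.* The closest result is due to Colcombet, Daviaud and Zuleger [6]. They obtain computable rational exponents, which need not be integers, for size-change systems and max-plus automata. We follow them in using factorization forests to determine an exponent. Rationality alone could also be derived from their theorem, through a max-plus automaton whose states are sets of user states. That automaton is exponentially large. We work directly with the user states, and our description of the exponent, the five-state threshold and the polynomial space bound depend on this.
- *Flows of processes.* Our moves are the transfer graphs of Bertrand et al. [4], equipped with a controller. They are related to transfer flows [20] and copycat systems [19]. Aminof et al. [1] determine which abstract transitions of a timed network can recur forever. Gimbert, Mascle and Totzke [12] maximize a flow under changing upper capacities in polynomial space. Our flows have lower bounds, and we maximize their duration.

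**Contributions.** The first three results concern systems built from the primitives of [9], with $d$ user states.

- Finite unbounded growth is always $\Theta(n^\alpha)$, where $\alpha$ is the fractional edge cover number of a hypergraph on at most $d-1$ vertices, however large the controller is (Sect. 3).
- Every finite fractional edge cover number occurs, and hence every rational $\alpha\geq 1$. A non-integer exponent requires synchronization and $d\ge5$ (Sect. 4).
- The exponent is computable in polynomial space, and in polynomial time for fixed $d$. Testing its value is PSPACE-complete (Sect. 5).
- Arbitrary fully $\preceq_0$-compatible systems can have running time $\Theta(n\log n)$ or $\Theta(n^{\sqrt2})$, and their termination is undecidable. So the conjecture of [9] does need a further restriction (Sect. 6).

## 2 Preliminaries

**Relations.** We compose relations from left to right, and write $p\,R\,q$ for $(p,q)\in R$. The identity relation is $\mathrm{Id}$, and its restriction to $S$ is $\mathrm{Id}_S$. We put $[h]=\{1,\dots,h\}$.

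**Counter Systems.** Following [9], a *counter system* (CS) has disjoint finite sets $C$ of controller states and $Q$ of user states. Throughout, $d=|Q|$. A *configuration* $(c,\mathbf v)\in C\times\mathbb N^Q$ gives the controller state and the number of users in each state. A step relation $\to$ on configurations preserves the number of users. A *run* is a sequence of steps that starts with the controller in a given state $c_0$ and all users in a given set $Q_0$.

**Compatibility.** Write $(c,\mathbf v)\preceq_0(c',\mathbf v')$ if $c=c'$, $\mathbf v\le\mathbf v'$, and the two vectors have the same support. A CS is *fully $\preceq_0$-compatible* if every step $x\to y$ has two properties:

- (forward) for each $x'\succeq_0x$ there is a step $x'\to y'$ with $y'\succeq_0y$;
- (backward) for each $y'\succeq_0y$ there is a step $x'\to y'$ with $x'\succeq_0x$.

The *01-CS* is obtained by replacing the vectors in every step by their supports.

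**Lifetime.** Fix $F\subseteq C\times C$, and call a step $(c,\mathbf v)\to(c',\mathbf v')$ *marked* if $(c,c')\in F$.

**Definition 1.** For $n\ge1$, the *lifetime* $L(n)\in\mathbb N\cup\{\infty\}$ is the supremum of the number of marked steps over all runs with $n$ users.

For $F=C\times C$ we call $L$ the *running time*. For $F=\{(c,c'):c\ne c'\}$ we call it the *trace length*, since it measures the stutter-free controller traces of [9]. There are finitely many configurations with $n$ users. Hence $L(n)=\infty$ if and only if some infinite run with $n$ users has infinitely many marked steps.

**Hypergraphs.** A hypergraph $H$ on $[h]$, with $h\ge1$, is a set of nonempty subsets of $[h]$, called edges. A *packing* is a vector $t\in\mathbb R_{\ge0}^h$ with $\sum_{i\in I}t_i\le1$ for all $I\in H$. A *cover* is a vector $\lambda\in\mathbb R_{\ge0}^H$ with $\sum_{I\ni i}\lambda_I\ge1$ for all $i\in[h]$. The *fractional edge cover number* $\rho^*(H)$ is the supremum of $\sum_i t_i$ over all packings.

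This number is infinite exactly when some vertex lies in no edge. Otherwise $1\le\rho^*(H)\le h$, and we use three standard facts [17].

- By duality, $\rho^*(H)$ is the minimum of $\sum_I\lambda_I$ over all covers.
- By Cramer's rule, some optimal packing lies in $[0,1]^h$ and has a common denominator at most $h!$.
- If all edges are intervals in some ordering of the vertices, then $\rho^*(H)$ is an integer, by total unimodularity.

### 2.1 Types of Steps

The primitives of [9] prescribe which transitions are used in a step, but not how many users take each of them. We isolate this property.

**Definition 2.** A *move* is a triple $(c,R,c')$ with $c,c'\in C$ and $\emptyset\ne R\subseteq Q\times Q$. It induces all steps in which the controller goes from $c$ to $c'$, every user follows a pair of $R$, and every pair of $R$ is followed by some user. A *flow counter system* (FCS) is a CS whose steps with at least one user are exactly those induced by a set $\Delta$ of moves.

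An idle user in state $q$ follows the pair $(q,q)$. A move is marked if $(c,c')\in F$. With $R^+=R\cup\{(c,c')\}$, the steps of [9] are induced by the following moves.

- **Internal** transition $p\to q$: we require $(p,q)\in R^+\subseteq\{(p,q)\}\cup\mathrm{Id}$.
- **Disjunctive guard** $p\xrightarrow{G}q$: in addition, both $\operatorname{dom}R^+$ and $\operatorname{ran}R^+$ meet $G$.
- **Lossy broadcast** $p\xrightarrow{!m}q$: we require $(p,q)\in R^+$. Every other pair of $R^+$ is a transition labeled $?m$ or lies in $\mathrm{Id}$.
- **Shared memory**, where the controller holds the value: a user transition $p\to q$ that writes $x$ requires $(p,q)\in R\subseteq\{(p,q)\}\cup\mathrm{Id}$ and $c'=x$. Reading $x$ also requires $c=x$.
- **Synchronization** on an action $k$: every $(p,q)\in R^+$ is a $k$-transition, or else $p=q$ and $p$ has no $k$-transition. If the action is *guarded* by $(G_\exists,G_\forall)$, then $\operatorname{dom}R^+$ must also meet $G_\exists$ and be contained in $G_\forall$.

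A *protocol* is a CS given by a list of such transitions. Thus every protocol is an FCS, and membership in its set $\Delta$ can be tested in polynomial time.

**Example 1.** The user states are $\mathsf{pool}$ (initial), $\mathsf{used}$, $\mathsf{full}$, $\mathsf{empty}$ and $\mathsf{dead}$. The lossy broadcast transitions are
$$\mathsf{full}\xrightarrow{!x}\mathsf{empty},\quad \mathsf{pool}\xrightarrow{!y}\mathsf{used},\quad \mathsf{pool}\xrightarrow{!z}\mathsf{dead},\quad \mathsf{empty}\xrightarrow{?z}\mathsf{full},$$
and the controller is $c_0\xrightarrow{?x}c_1\xrightarrow{?y}c_0$. There is one unguarded synchronization, *tick*. It sends $\mathsf{full}$ and $\mathsf{empty}$ to $\mathsf{dead}$, sends $\mathsf{used}$ to $\mathsf{pool}$, and lets each user in $\mathsf{pool}$ choose between $\mathsf{pool}$ and $\mathsf{full}$. We claim that the trace length is $\Theta(n^{3/2})$.

Cut a run into phases at the ticks. In phase $k$, let $n_k$ be the number of users in $\{\mathsf{full},\mathsf{empty}\}$, let $z_k$ be the number of $z$-broadcasts, and let $x_k$ be the number of controller steps $c_0\to c_1$. Then $\sum_k(n_k+z_k)\le n$ and $x_k\le n_k(z_k+1)$. Also $x_k\le n+1$, because a phase has at most $n$ broadcasts of $y$. Hence
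$$x_k\le n_k+\sqrt{(n+1)n_kz_k}\le n_k+\tfrac12\sqrt{n+1}\,(n_k+z_k).$$
The run has at most $2\sum_kx_k=O(n^{3/2})$ marked steps.

Conversely, take $n\ge3m^2$ and perform $m$ phases. Each starts with a tick that puts $m$ users into $\mathsf{full}$. It continues with the broadcasts $((xy)^mz)^m$, each with a single sender and no losses. In total $2m^2$ users leave $\{\mathsf{pool},\mathsf{used}\}$, and at most $m^2$ are in $\mathsf{used}$ at any time, so the pool suffices. This run has $2m^3$ marked steps.

## 3 Reduction of Lifetime to Nests of Loops

Fix an FCS. We first express the number of users that a sequence of moves needs as the width of a partial order. We then show that nested loops determine the lifetime, and finally bound the nesting depth.

### 3.1 Schedules and Nests

The *source* of a move $(c,R,c')$ is $(c,\operatorname{dom}R)$, and its *target* is $(c',\operatorname{ran}R)$. Both are configurations of the 01-CS. A *schedule* is a word $w=a_1\cdots a_\ell$ over $\Delta$ in which the target of each move is the source of the next. It is *initial* if its first source is $(c_0,S)$ with $S\subseteq Q_0$. It is *reachable* if it is a factor of an initial schedule.

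Let $R_w$ be the composition of the relations of $w$, with $R_w=\mathrm{Id}$ for the empty word. The *summary* of a nonempty schedule is $\langle w\rangle=(c,R_w,c')$, where $c$ and $c'$ are its first and last controller states. It determines the first source and the last target of $w$. If we send all other nonempty words to a zero element, then $\langle\cdot\rangle$ is a morphism from $\Delta^+$ to a finite semigroup. A *loop* is a nonempty schedule with $\langle ww\rangle=\langle w\rangle$.

An *arc* of $w$ is a triple $(i,p,q)$ with $(p,q)\in R_{a_i}$. Arcs are partially ordered by
$$(i,p,q)<(i',p',q')\iff i<i'\ \text{ and }\ (q,p')\in R_{a_{i+1}\cdots a_{i'-1}}.$$
The order between two arcs of a factor depends only on that factor. The *width* of $w$ is the largest size of an antichain.

**Lemma 1.** *$L(n)$ is the supremum of the number of marked moves over all initial schedules of width at most $n$.*

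*Proof.* A trajectory of $w$ is a sequence $q_0\cdots q_\ell$ with $(q_{i-1},q_i)\in R_{a_i}$ for all $i$. A run with $n$ users along $w$ amounts to $n$ trajectories, not necessarily distinct, that together use every arc. The arcs of a trajectory form a chain. Conversely, every chain extends to a trajectory, because targets and sources match. By Dilworth's theorem [8], $n$ chains can cover a finite partial order if and only if its width is at most $n$. ∎

Let $\varepsilon=(i,p,q)$ be an arc of $w=u\,a_i\,v$. Its *profile in $w$* is the pair $(A,B)$ with
$$A=\{r:r\,R_u\,p\},\qquad B=\{r:q\,R_v\,r\}.$$
Both sets are nonempty, and $A\times B\subseteq R_w$. If $w$ is a loop, we call $\varepsilon$ *recurrent in $w$* when $R_w$ meets $B\times A$, and *transient in $w$* otherwise.

**Lemma 2.** *Let $z_1,\dots,z_m$ be loops with the same summary, and let $j<j'$. Let $\varepsilon$ and $\varepsilon'$ be arcs of $z_j$ and $z_{j'}$ with the same profile in these loops. If they are transient, then they are incomparable in $z_1\cdots z_m$. If they are recurrent and $j'\ge j+2$, then $\varepsilon<\varepsilon'$.*

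*Proof.* Let $e=R_{z_1}$, and let $(A,B)$ be the profile. We have $\varepsilon<\varepsilon'$ if and only if $e^{j'-j-1}$ meets $B\times A$. For $j'\ge j+2$ this is the definition of recurrence. For $j'=j+1$ it says that some $r$ lies in $A\cap B$. Then $(r,r)\in A\times B\subseteq e$, so the arcs are recurrent. ∎

**Definition 3.** A *nest* $N$ of depth $h\ge1$ is a sequence of loops $w_1,\dots,w_h$ with factorizations $w_i=u_iw_{i+1}v_i$ for $i<h$, such that

1. $u_i$ and $v_i$ are nonempty, $\langle u_iw_{i+1}\rangle=\langle u_i\rangle$, and $\langle w_{i+1}v_i\rangle=\langle v_i\rangle$;
2. $w_1$ is reachable, and $w_h$ contains a marked move.

We view each $w_i$ as a fixed factor of $w_1$. For an arc $\varepsilon$ of $w_1$, put
$$I(\varepsilon)=\{i:\varepsilon\text{ lies in }w_i\text{ and is transient in }w_i\}.$$
The nonempty sets $I(\varepsilon)$ form a hypergraph $H_N$ on $[h]$. The *exponent* of the FCS is $\alpha=\sup_N\rho^*(H_N)$, with $\alpha=0$ if there is no nest.

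Informally, $I(\varepsilon)$ lists the loops whose iterations need fresh users for $\varepsilon$. Example 1 has three loops: the phases, the blocks $(xy)^mz$, and the pairs $xy$. The broadcasts $z$, $y$ and $x$ give the sets $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$. These form a triangle, which has $\rho^*=3/2$.

### 3.2 Lower and Upper Bounds

**Lemma 3.** *Let $N$ be a nest and $\rho=\rho^*(H_N)$. If $\rho<\infty$, then $L(n)=\Omega(n^\rho)$. Otherwise $L(n)=\infty$ for all large $n$.*

*Proof.* Choose $u_0$ such that $u_0w_1$ is initial. For positive integers $m_1,\dots,m_h$, define
$$z_h=w_h,\qquad z_i=u_i\,z_{i+1}^{m_{i+1}}\,v_i,\qquad z=u_0\,z_1^{m_1}.$$
By induction, $\langle z_i\rangle=\langle w_i\rangle$. So $z$ is an initial schedule with at least $\prod_im_i$ marked moves.

Let $\varepsilon$ be an arc of $w_1$, and let $w_k$ be the innermost loop that contains it. In $z$ it has one copy for each index in $[m_1]\times\dots\times[m_k]$. For $i\le k$, the profile of a copy in the surrounding occurrence of $z_i$ equals the profile of $\varepsilon$ in $w_i$. For $i=k$ this holds because the words on either side of the arc keep their relations. It passes from $i+1$ to $i$ because $\langle u_iz_{i+1}^j\rangle=\langle u_i\rangle$ and $\langle z_{i+1}^jv_i\rangle=\langle v_i\rangle$ for all $j\ge0$.

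Consider the indices of an antichain of copies of $\varepsilon$, and fix their first $i-1$ coordinates. If $i\notin I(\varepsilon)$, then Lemma 2 leaves at most two values for coordinate $i$. So the antichain has at most $2^h\prod_{i\in I(\varepsilon)}m_i$ elements. Summing over all $\varepsilon$ and adding the arcs of $u_0$ gives
$$\operatorname{width}(z)\le K\max_\varepsilon\prod_{i\in I(\varepsilon)}m_i,$$
where $K$ does not depend on the $m_i$.

If $\rho<\infty$, take an optimal packing $t$. For $n\ge K$ put $m_i=\lfloor(n/K)^{t_i}\rfloor$. The width is at most $n$, so $L(n)\ge2^{-h}(n/K)^\rho$. If $\rho=\infty$, some $i$ lies in no edge. Let $m_i$ grow and set all other parameters to $1$. The width stays at most $K$, so $L(n)=\infty$ for $n\ge K$. ∎

For the upper bound we need a counting lemma. It is a lexicographic variant of the projection inequalities in [3, 11], and uses the same kind of induction. Let $T\subseteq\mathbb N^h$ be finite and nonempty, and let $I\subseteq[h]$. Define $W_I(T)$ as the largest size of a subset of $T$ in which any two distinct vectors first differ at a coordinate in $I$.

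**Lemma 4.** *Let $H$ be a hypergraph on $[h]$ with $\rho^*(H)<\infty$. If $W_I(T)\le n$ for all $I\in H$, then $|T|\le n^{\rho^*(H)}$.*

*Proof.* Let $\lambda$ be an optimal cover. We prove $|T|\le\prod_IW_I(T)^{\lambda_I}$ for all $T$ whose vectors agree on the first $i-1$ coordinates, by downward induction on $i$. For $i=h+1$ both sides equal $1$.

For $i\le h$, split $T$ into nonempty parts $T_j$ according to coordinate $i$. Put $x_{I,j}=W_I(T_j)/W_I(T)\le1$. If $i\in I$, then the union of witnesses for the $W_I(T_j)$ is admissible for $W_I(T)$, so $\sum_jx_{I,j}\le1$. Let $\Lambda=\sum_{I\ni i}\lambda_I\ge1$. The induction hypothesis and the weighted AM–GM inequality give
$$\frac{|T|}{\prod_IW_I(T)^{\lambda_I}}\le\sum_j\prod_Ix_{I,j}^{\lambda_I}\le\sum_j\prod_{I\ni i}x_{I,j}^{\lambda_I/\Lambda}\le\sum_j\sum_{I\ni i}\frac{\lambda_I}{\Lambda}x_{I,j}\le1.\qquad∎$$

**Lemma 5.** *If $\alpha<\infty$, then $L(n)=O(n^\alpha)$.*

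*Proof.* We use Simon's factorization forest theorem [18]. For every morphism from $\Delta^+$ to a finite semigroup, there is a constant $K$ such that each nonempty word is the sequence of leaves of an ordered tree of height at most $K$ with the following property. Every inner node has at least two children, and if it has three or more, then the words below its children all have the same idempotent image.

Take such a tree for the morphism $\langle\cdot\rangle$ and an initial schedule of width at most $n$. Call a node other than the root *first*, *last* or *middle* according to its position among its siblings.

Let $x$ be a marked leaf. Let $w_1,\dots,w_h$ be the words below the middle nodes on the branch from the root to $x$, in this order. If $h\ge1$, they form a nest $N_x$. Indeed, each $w_{i+1}$ is immediately preceded and followed inside $w_i$ by words with the same idempotent summary as $w_{i+1}$, which gives condition 1. Condition 2 is clear.

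We attach the following data to $x$.

- Its *route* is the word over {first, middle, last} read along its branch.
- Its *address* in $\mathbb N^h$ lists the positions of the middle nodes of its branch among their siblings.
- The *signature* of an arc of $w_1$ lists its profiles in those loops $w_i$ that contain it.
- The *type* of $x$ consists of its route, the relations $R_{w_1},\dots,R_{w_h}$, and the set of all signatures.

The number of types is bounded in terms of $K$ and $d$. It therefore suffices to show that each type has at most $n^\alpha$ marked leaves.

Fix a type. Its leaves share a route, so they are determined by their addresses. If $h=0$, there is at most one such leaf. Otherwise let $T\subseteq\mathbb N^h$ be the set of their addresses. A signature and the relations $R_{w_i}$ determine the set $I(\varepsilon)$. Hence all the nests $N_x$ have the same hypergraph $H$.

Let $I\in H$, and fix a signature that yields $I$. For each leaf $x$ of the type, choose an arc $\varepsilon_x$ of $N_x$ with this signature. Suppose that the addresses of $x$ and $x'$ first differ at $i\in I$. Then the $i$-th middle nodes of their branches are distinct siblings. The arcs $\varepsilon_x$ and $\varepsilon_{x'}$ lie below these siblings, have the same profile there, and are transient there. By Lemma 2 they are incomparable. Thus $W_I(T)\le n$, and Lemma 4 gives $|T|\le n^{\rho^*(H)}\le n^\alpha$. ∎

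### 3.3 Bounding the Depth

Let $e$ be a nonempty idempotent relation on $Q$. An *$e$-anchor* is a state $z$ with $z\,e\,z$. Two anchors are equivalent if $e$ relates them in both directions. The equivalence classes are the *$e$-classes*, and their number is the *rank* of $e$. A walk of length $d+2$ repeats an intermediate state, and $e=e^{d+2}$. Therefore
$$p\,e\,q\ \Longrightarrow\ p\,e\,z\,e\,q\ \text{ for some $e$-anchor }z.\tag{1}$$

Counting such classes is a known way to bound chains of idempotents. Jecker [13] shows that the rank is monotone along these chains, whose length can nevertheless be quadratic in $d$. We show that only the levels at which the rank changes matter for the exponent.

In a nest, let $r_i$ be the rank of $R_{w_i}$. For $i<h$, define two numbers in $\{0,1\}$:

- $\gamma_i=1$ if and only if some arc of $w_{i+1}$ is transient in $w_{i+1}$ and recurrent in $w_i$;
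- $\delta_i=1$ if and only if some arc of $w_{i+1}$ is recurrent in $w_{i+1}$ and transient in $w_i$.

**Lemma 6.** *$r_{i+1}\ge r_i+\gamma_i+\delta_i$.*

*Proof.* Put $e=R_{w_{i+1}}$, $f=R_{w_i}$, $X=fR_{u_i}$ and $Y=R_{v_i}f$. Definition 3 gives
$$fX=X=Xe,\qquad eY=Y=Yf,\qquad XY=f,\qquad YX=R_{v_i}fR_{u_i}.$$
An arc with profile $(A,B)$ in $w_{i+1}$ is recurrent in $w_i$ if and only if $YX$ meets $B\times A$.

Say that an $f$-anchor $x$ and an $e$-anchor $z$ are *linked* if $x\,X\,z$ and $z\,Y\,x$. By the identities above, this depends only on their classes. Every $f$-class is linked to some $e$-class, by $f=XeY$ and (1). Every $e$-class is linked to at most one $f$-class, because $XY=f$. It remains to find an $f$-class with two links if $\gamma_i=1$, and an $e$-class with no link if $\delta_i=1$.

Suppose $\gamma_i=1$, witnessed by the profile $(A,B)$. There are $a\in A$ and $b\in B$ with $b\,(YX)\,a$. Applying (1) three times to $YX=eYfXe$ gives
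$$b\;e\;z'\;Y\;x\;X\;z\;e\;a$$
with $e$-anchors $z,z'$ and an $f$-anchor $x$. Since $a\,e\,b$, we have $z\,e\,z'$. Hence $z\,Y\,x$ and $x\,X\,z'$, so both $z$ and $z'$ are linked to $x$. They are inequivalent, since $z'\,e\,z$ would give $b\,e\,a$, contrary to transience in $w_{i+1}$.

Suppose $\delta_i=1$, witnessed by $(A,B)$. By (1), there are $a\in A$, $b\in B$ and an $e$-anchor $z$ with $b\,e\,z\,e\,a$. If $z$ were linked, then $z\,(YX)\,z$ and hence $b\,(YX)\,a$. This contradicts transience in $w_i$. ∎

Call a nest *reduced* if $\gamma_i=1$ for all $i<h$.

**Lemma 7.** *For every nest $N$ there is a reduced nest $N'$ with $\rho^*(H_{N'})\ge\rho^*(H_N)$. Every reduced nest satisfies $1\le r_1<\dots<r_h\le d$. If its fractional edge cover number is finite, then $r_1\ge2$.*

*Proof.* If $\gamma_i=0$, drop $w_i$ from the sequence. The result is a nest. For $i>1$ we use the factorization $w_{i-1}=(u_{i-1}u_i)w_{i+1}(v_iv_{i-1})$, and for $i=1$ we note that $w_2$ is reachable. Transience in the remaining loops is unchanged.

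Every old edge that contains $i+1$ also contains $i$. So adding $t_i$ to $t_{i+1}$ turns an old packing into a new one with the same sum. Repeating this operation yields $N'$. The inequalities between the ranks follow from Lemma 6.

Finally, suppose $r_1=1$. The relation $R_{w_1}$ has equal domain and range $S$, and (1) gives $R_{w_1}=S\times S$. Then all arcs are recurrent in $w_1$, so vertex $1$ lies in no edge. ∎

**Theorem 1.** *For an FCS with $d$ user states and any set $F$, exactly one of the following holds.*

1. *$\alpha=0$, and $L$ is bounded.*
2. *$\alpha=\infty$, and $L(n)=\infty$ for all large $n$.*
3. *$L(n)=\Theta(n^\alpha)$, where $\alpha\in[1,d-1]$ is the fractional edge cover number of a hypergraph on at most $d-1$ vertices. In particular, $\alpha$ is rational with denominator at most $(d-1)!$.*

*Proof.* If there is no nest, apply Lemma 5. Otherwise, by Lemma 7, the supremum defining $\alpha$ may be taken over reduced nests. These have only finitely many different hypergraphs, so the supremum is attained. If it is finite, the depth is at most $d-1$. Lemmas 3 and 5 give the stated growth. ∎

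For fixed $d$, only finitely many exponents are therefore possible, over all controllers.

## 4 Which Exponents Occur

We first give three restrictions that force integer exponents. We then show that mixed protocols realize every hypergraph.

**Theorem 2.** *The exponent lies in $\mathbb N\cup\{\infty\}$ for*

1. *protocols without synchronization;*
2. *protocols with only unguarded synchronization;*
3. *all FCSs with at most four user states.*

*The bound in (3) is optimal.*

*Proof.* (1) In these protocols, adding a pair $(q,q)$ to a move gives another move. Let $\Delta'$ consist of the moves with $\mathrm{Id}_{\operatorname{dom}R}\subseteq R$, and let $L'$ be the lifetime of the FCS it defines.

Take an initial schedule with relations $R_1,\dots,R_\ell$. Replace each $R_j$ by $R_j\cup\mathrm{Id}_{S_j}$, where $S_j=\bigcup_{k\le j}\operatorname{dom}R_k$. The result is an initial schedule over $\Delta'$ with the same marks. Comparable arcs remain comparable, and the new arcs are covered by $d$ chains. Thus $L'(n)\le L(n)\le L'(n+d)$, and the two exponents agree.

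Along a schedule over $\Delta'$ the supports can only grow, so they are constant within a loop. All relations in a nest therefore contain the identity on one common support. In the notation of Lemma 6, this gives $YX\supseteq f\supseteq e$. Hence an arc that is recurrent in $w_{i+1}$ is recurrent in $w_i$. Every edge $I(\varepsilon)$ is then an interval, and $\rho^*(H_N)$ is an integer or infinite.

(2) Deleting all users but one from a run leaves a run with the same controller steps. So $L(n)=L(1)$, and $\alpha\in\{0,\infty\}$.

(3) Suppose that $\alpha$ is finite and not an integer. It is attained by a reduced nest of depth $h\le3$, and no ordering of the vertices makes all edges intervals. This forces $h=3$ and makes all three pairs edges, since a missing pair could be placed at the two ends. The edge $\{2,3\}$ gives $\gamma_1=1$, and the edge $\{1,3\}$ gives $\delta_1=1$. By Lemmas 6 and 7,
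$$d\ge r_3>r_2\ge r_1+2\ge4,$$
a contradiction. Example 1 shows that five states suffice for a non-integer exponent. ∎

**Theorem 3.** *Let $H$ be a hypergraph with $\rho^*(H)<\infty$. There is a protocol with $\sum_{I\in H}(2|I|+1)$ user states and $|H|+2$ controller states whose trace length is $\Theta(n^{\rho^*(H)})$. It can be built from any one of the following:*

1. *unguarded synchronization and disjunctive guards;*
2. *unguarded synchronization and lossy broadcast;*
3. *guarded synchronization alone.*

*In case (3), the running time is also $\Theta(n^{\rho^*(H)})$.*

*Proof.* Let $H=\{I_1,\dots,I_s\}$ be a hypergraph on $[h]$. We begin with case (1).

There is one kind of user for each $I\in H$. It has states $\mathsf{wait}^I_i$ and $\mathsf{done}^I_i$ of *level* $i$ for each $i\in I$, and a state $\mathsf{act}^I$ of level $h+1$. All user states are initial, and users never change their kind. The synchronization actions are $1,\dots,h$. On action $k$, a user of kind $I$ behaves as follows.

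- In a state of level less than $k$, or in $\mathsf{done}^I_k$, it stays.
- In $\mathsf{wait}^I_k$, it stays or enters any state of level greater than $k$.
- In a state of level greater than $k$, it enters $\mathsf{done}^I_k$ if $k\in I$, and any state of level greater than $k$ otherwise.

The controller has states $c_0,\dots,c_s$ and a sink. For $j\in[s]$, it has a transition $c_{j-1}\to c_j$ guarded by $\{\mathsf{act}^{I_j}\}$. Every action leads from $c_s$ to $c_0$, and from every other controller state to the sink.

Call each entry into $c_s$ a *checkpoint*. The number of marked steps in a run is $s+1$ times the number of checkpoints, up to an additive constant. At each checkpoint all states $\mathsf{act}^I$ are occupied, and consecutive checkpoints are separated by exactly one action. Give the first checkpoint the address $(1,\dots,1)\in\mathbb N^h$. Let action $k$ increment coordinate $k$ and reset the later coordinates to $1$. The addresses then increase strictly in lexicographic order.

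*Upper bound.* Suppose that the addresses of two checkpoints first differ at $k\in I$. Then $k$ is the smallest action between them. A user in $\mathsf{act}^I$ at the earlier checkpoint keeps a level greater than $k$ until the first action $k$. It then enters $\mathsf{done}^I_k$ and is still there at the later checkpoint. So the two checkpoints need different users in $\mathsf{act}^I$. The set $T$ of addresses thus satisfies $W_I(T)\le n$ for all $I\in H$. By Lemma 4 there are at most $n^{\rho^*(H)}$ checkpoints.

*Lower bound.* Let $t$ be an optimal packing, let $n\ge s$, and put $m_i=\lfloor(n/s)^{t_i}\rfloor$. Use one user of kind $I$ for each $y\in\prod_{i\in I}[m_i]$. This takes at most $n$ users, and any others copy one of them. We visit all addresses $x\in\prod_i[m_i]$ in lexicographic order.

At address $x$, user $y$ is in $\mathsf{act}^I$ if $y$ agrees with $x$ on $I$. Otherwise let $i$ be the first coordinate of $I$ where they differ. The user is in $\mathsf{wait}^I_i$ if $y_i>x_i$, and in $\mathsf{done}^I_i$ if $y_i<x_i$.

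Now increment coordinate $k$. This does not affect users of level less than $k$, and it preserves $y_k<x_k$. A user in $\mathsf{wait}^I_k$ either keeps waiting or now agrees with the address on coordinate $k$. A user of level greater than $k$ is overtaken if $k\in I$, and otherwise keeps a level greater than $k$. All these changes are allowed by action $k$. We obtain $\prod_im_i=\Omega(n^{\rho^*(H)})$ checkpoints.

For case (2), replace the guards by transitions $\mathsf{act}^{I_j}\xrightarrow{!I_j}\mathsf{act}^{I_j}$ and $c_{j-1}\xrightarrow{?I_j}c_j$.

For case (3), guard the actions $1,\dots,h$ by $(\{c_s\},C\cup Q)$. Make each $c_{j-1}\to c_j$ the only transition of a new action guarded by $(\{\mathsf{act}^{I_j}\},Q\cup\{c_{j-1}\})$. Every step now changes the controller state. Both bounds hold unchanged in cases (2) and (3). ∎

**Corollary 1.** *In each of the three classes of Theorem 3, the finite nonzero exponents of the trace length are exactly the rationals $\alpha\ge1$. For every $k\ge1$, the exponent $k+1-2^{-k}$ occurs with $O(k)$ states, so denominators can be exponential in $d$.*

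*Proof.* Theorem 1 excludes all other values. For integers $p>q\ge1$, take the $p$ cyclic intervals of length $q$ in $[p]$. The constant weight $1/q$ is both a packing and a cover, so $\rho^*=p/q$. A single edge gives $\rho^*=1$.

For the second claim, take vertices $x_i,y_i,z_i$ and edges $\{x_i,z_i\}$, $\{y_i,z_i\}$, $\{x_i,y_i,z_{i-1}\}$ for $i\in[k]$, omitting $z_0$. The vertex weights $2^{-i},\,2^{-i},\,1-2^{-i}$ form a packing. The edge weights $2^{i-1-k},\,2^{i-1-k},\,1-2^{i-1-k}$ form a cover. Both sum to $k+1-2^{-k}$. ∎

## 5 Computing the Exponent

Reachability for protocols is PSPACE-complete [9]. We show that the exponent can be computed within the same space bound.

**Theorem 4.** *Given a protocol and a set $F$, the exponent $\alpha$ can be computed in polynomial space. For a fixed number of user states it can be computed in polynomial time. For each fixed $\beta\in\{0\}\cup\mathbb Q_{\ge1}$, deciding whether $\alpha=\beta$ is PSPACE-complete.*

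*Proof.* Let $h\le d$, and let $P$ be a property of subsets of $[h]$ that can be tested in polynomial time. We give a nondeterministic test for the existence of a nest of depth $h$ in which every set $I(\varepsilon)$ satisfies $P$.

The outer loop $w_1=u_1\cdots u_{h-1}w_hv_{h-1}\cdots v_1$ consists of $2h-1$ blocks. Guess their summaries. Check that the resulting summaries of the $w_i$ are nonzero idempotents, and that condition 1 of Definition 3 holds. Check that the source of $w_1$ is reachable by guessing a path in the 01-CS.

Then guess each block one move at a time. Store the summary of the part already read, and a guessed summary of the part still to come. Each such guess must equal the product of the next move and the next guess, and the remainder must be empty at the end of the block. These data and the block summaries determine the profiles of the arcs of the current move in all surrounding loops $w_i$. So we can compute their sets $I(\varepsilon)$ and test $P$. We also check that $w_h$ contains a marked move.

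The test stores $O(d)$ summaries, which take $O(d(d^2+\log|C|))$ bits. By Savitch's theorem it can be carried out in deterministic polynomial space. For fixed $d$, it is a reachability question in a graph that can be built in polynomial time.

By Lemma 7, $\alpha=\infty$ if and only if the test succeeds for the property "$i\notin I$", for some $i\le h\le d$. Otherwise, enumerate all $h\le d$ and all $t\in[0,1]^h$ with a common denominator at most $d!$. Run the test for the property "$\sum_{i\in I}t_i\le1$". Every successful $t$ is a packing for some nest, and an optimal packing of an optimal reduced nest is among the candidates. So $\alpha$ is the largest successful value of $\sum_it_i$, or $0$ if there is none. Each candidate has polynomially many bits, and for fixed $d$ there are constantly many candidates.

For hardness, we adapt the reduction in [9] from intersection non-emptiness of complete deterministic finite automata $M_1,\dots,M_k$, which is PSPACE-complete [14]. Let $\beta\ge1$. Start from a protocol of Theorem 3(1) whose trace length $L_\beta$ has exponent $\beta$.

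Add the states of the automata as user states, with their initial states in $Q_0$. Add their letters as new unguarded actions. Add controller states $b_0,\dots,b_{k-1}$, make $b_0$ the initial state, and write $b_k=c_0$. The transition $b_{j-1}\to b_j$ is guarded by the accepting states of $M_j$. Each letter sends every controller state other than $b_0$ to the sink.

The controller can reach $c_0$ if and only if the automata accept a common word, and $k$ users then suffice to reach it. If there is no common word, the trace length is bounded and $\alpha=0$. Otherwise, since all user states of the original protocol are initial,
$$L_\beta(n-k)\le L(n)\le L_\beta(n)+k+1\qquad(n>k),$$
and $\alpha=\beta$. This proves hardness for $\beta\ge1$. Hardness for the value $0$ follows by complementation. ∎

## 6 Arbitrary Compatible Systems

We now assume only full $\preceq_0$-compatibility. The gap between bounded and linear growth persists, but rationality and decidability fail.

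**Lemma 8.** *In a fully $\preceq_0$-compatible CS, either $L$ is bounded or $L(n)=\Omega(n)$.*

*Proof.* If $L$ is unbounded, the 01-CS has a reachable cycle with nonempty supports that contains a marked step. So it has runs of length $O(k)$ with $k$ marked steps. We lift them as in [9], counting the users.

Fix a concrete witness for each abstract step. Suppose that the lifted run ends in $(c,\mathbf v)$ and the next witness starts in $(c,\mathbf x)$. The two vectors have the same support. Backward compatibility gives a run with the same abstraction that ends in $(c,\mathbf v+\mathbf x)$, and forward compatibility supplies the next step. Each step adds boundedly many users, so $O(k)$ users suffice. Finally, $L$ is nondecreasing by forward compatibility. ∎

Every CS can be embedded in a compatible one by allowing errors that consume a finite budget. Such budgets are familiar from undecidability proofs for broadcast protocols [10] and lossy counter machines [15]. Here we use both a source and a sink, one for each direction of compatibility.

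**Lemma 9.** *Let $\mathcal D$ be any CS with $d$ user states. Let $\ell(m)$ be the supremum of the lengths of its step sequences with at most $m$ users, starting anywhere. There is a fully $\preceq_0$-compatible CS with $d+2$ user states whose running time satisfies, for $m\ge2$,*
$$\lfloor m/2\rfloor\cdot\ell(\lfloor m/2\rfloor)\le L(m+d+2)\le(2m+1)(\ell(m)+1).$$

*Proof.* Add user states $\mathsf{src}$ and $\mathsf{snk}$, and make all user states initial. The *potential* of a configuration is $\mathbf v(\mathsf{src})-\mathbf v(\mathsf{snk})$. An *exact step* is a step of $\mathcal D$ that leaves the two new counters unchanged. A *faulty step* is any pair of configurations of equal size that strictly lowers the potential.

The steps of the new CS are the exact and faulty steps, with one extra user added to every state on both sides. All steps now join configurations of full support, where $\preceq_0$ is the componentwise order. We ignore the extra users from here on.

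It suffices to check compatibility when a single user is added. If it is added to state $q$ before a step, add one to $\mathsf{snk}$ after the step. For $q=\mathsf{snk}$ the result is a step of the same kind, and otherwise it is a faulty step. If it is added to $q$ after a step, add one to $\mathsf{src}$ before the step. For $q=\mathsf{src}$ the result is of the same kind, and otherwise it is faulty.

With $m$ users the potential lies in $[-m,m]$. A run thus has at most $2m$ faulty steps, which gives the upper bound.

For the lower bound, let $\pi$ be a step sequence of $\mathcal D$ with $k\le\lfloor m/2\rfloor$ users. Start with all $m$ users in $\mathsf{src}$. For $j=1,\dots,\lfloor m/2\rfloor$, take a faulty step to the start of $\pi$, with $j$ users in $\mathsf{snk}$ and $m-k-j$ in $\mathsf{src}$. Then execute $\pi$. ∎

**Theorem 5.**

1. *Let $f:\mathbb N\to\mathbb N$ be nondecreasing and not identically zero, with $f(m)\le m$ and $f(2m)=O(f(m))$. Some fully $\preceq_0$-compatible CS with four user states has running time $\Theta(nf(n))$. This includes $\Theta(n\log n)$ and $\Theta(n^{\sqrt2})$.*
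2. *It is undecidable whether a fully $\preceq_0$-compatible CS, given by a quantifier-free Presburger formula for its steps, has an infinite run.*

*Proof.* (1) Let $\mathcal D$ have one controller state and user states $p,q$. A step moves exactly one user from $p$ to $q$, provided that $\mathbf v(p)\le f(\mathbf v(p)+\mathbf v(q))$. Then $\ell=f$, and Lemma 9 applies.

(2) We reduce from halting of two-counter machines started with zero counters [16]. The controller of $\mathcal D$ is the control of the machine, and the user states are $x_1,x_2,\mathsf{pool},\mathsf{clock}$. A step executes one instruction exactly on the numbers of users in $x_1$ and $x_2$. An increment takes a user from $\mathsf{pool}$, and a decrement returns one. Each such step also moves one further user from $\mathsf{pool}$ to $\mathsf{clock}$. From the halting state, a reset step restores the initial control state and moves all users to $\mathsf{pool}$.

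If the machine halts, $\mathcal D$ has a cycle, so $\ell(m)=\infty$ for some $m$. Otherwise no sequence contains two resets, since a halting computation would lie between them. In that case $\ell(m)\le2m+1$. So the CS of Lemma 9 has an infinite run if and only if the machine halts. Its steps are given by a Boolean combination of linear constraints. ∎

Table 1 collects our results and the closest existing ones.

**Table 1.** Growth rates that are finite and unbounded.

| | System class | Growth | Reference |
|---|---|---|---|
| Existing | connected VASS | integer exponent, or at least exponential | [21] |
| Existing | size-change systems | computable rational exponent | [6] |
| Here | protocols without synchronization | integer exponent | Thm. 2, cf. [5, 21] |
| Here | FCSs with at most four user states | integer exponent | Thm. 2 |
| Here | all protocols | exactly the rational exponents $\ge1$; testing is PSPACE-complete | Thms. 1, 3, 4 |
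| Here | fully $\preceq_0$-compatible CSs | at least linear; need not be a rational power | Lem. 8, Thm. 5 |

## 7 Conclusion

For the communication primitives of [9], the time for which $n$ processes can follow spurious loops is governed by a small linear program. It has one variable for each nested loop, and its constraints record which loops need fresh users for the same transition. Without synchronization the constraints can be taken to be intervals, and the optimum is an integer. Once synchronization is mixed with lossy broadcast or disjunctive guards, every fractional edge cover number appears.

Compatibility makes the abstraction exact on finite runs, but by Theorem 5 it does not control their length in this way. Our results use the additional fact that a step prescribes only which transitions are taken, and not by how many users.

Two questions remain. We do not know the exact finite set of exponents attainable with $d\ge5$ user states. Its largest denominator lies between $2^{\Omega(d)}$ and $(d-1)!$. We also leave open whether similar laws hold for expected running times under a random scheduler.
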